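\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Auditing Statistical Parity under Model Updates:\\ Sharp Sample Complexity and a Gap in the Possible Rates}
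\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fairness audit stays useful after a model is replaced only if it says which replacements keep the audited property. Ajarra and Basu formalized two such tasks for a given class of updates. A \emph{weak} auditor finds one update whose statistical parity is nearly as close as possible to that of a black-box model. A \emph{strong} auditor finds all of them.

We sharpen and correct their characterization. Let $d_a$ be the VC dimension of the class on protected group $a$. We prove that, for \emph{every} class with at least three members, agnostic weak auditing needs $\Omega\big((\min\{d_a,1/\epsilon\}+\log(1/\delta))/\epsilon^2\big)$ samples from that group, while $O\big((d_a+\log(1/\delta))/\epsilon^2\big)$ suffice. This determines the complexity of every class up to universal constants once $\epsilon\le1/\VC$. For larger $\epsilon$ both bounds are attained, the lower by wide ReLU networks and the upper by linear classifiers.

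It follows that no class has a rate strictly between $\epsilon^{-2}$ and $\epsilon^{-3}$. We show that this is the only gap: every exponent from $3$ upward occurs. We also give an optimal class-independent lower bound for realizable weak auditing, which grows like $\sqrt{d_a}/\epsilon$, and we determine the complexity of strong auditing for every such class, without assuming $\epsilon\le1/\VC$.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Models used in lending, hiring and health care are increasingly subject to external audits, and they are also retrained and replaced as data and business needs change. An audit report about one fixed model may therefore be out of date by the time it is delivered. \citet{ajarra2026a} address this by letting the model owner declare a \emph{strategic class} $\cF$ of possible updates. From samples labeled by the current black box, the auditor must find one member of $\cF$ (weak auditing) or all members of $\cF$ (strong auditing) that best preserve its statistical parity (SP).

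Their main result (Theorem~4 of that paper) is phrased in terms of a quantity $\SP(\cF)$, the SP dimension. When a fraction $\alpha$ of the sample comes from one of the two protected groups, it bounds the sample complexity $m$ of weak auditing by
\begin{equation}\label{eq:old}
\Omega\Big(\frac{\SP(\cF)}{\epsilon^2}\Big)\ \le\ m\ \le\ O\Big(\frac{\SP(\cF)\log(1/\epsilon)+\log(1/\delta)}{\alpha(1-\alpha)\,\epsilon^2}\Big).
\end{equation}
The two sides differ in their dependence on $\epsilon$, $\delta$ and $\alpha$. Moreover, the argument given for the left side ends with a bound that scales as $1/\epsilon$, and we shall see that the left side does not hold in general.

Lower bounds are delicate here because a weak auditor has to match only one number. A larger class offers more ways to match it, so a shattered set does not by itself force the auditor to learn anything. This leads to our first question.
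\begin{center}
\textbf{Q1:} \textit{How many samples from each protected group are unavoidable for a given strategic class?}
\end{center}
For the same reason, classes of infinite VC dimension can be weakly auditable, and one can ask what they cost.
\begin{center}
\textbf{Q2:} \textit{Can an infinite-dimensional class be audited at the rate $\epsilon^{-2}$? Which rates are possible?}
\end{center}

\subsection{Related Work: Auditing and Proportion Matching}

One line of work estimates the fairness of a black box whose owner may act strategically. \citet{yan2022} study manipulation-proof estimation with active queries. \citet{godinot2024} show that such queries do not beat random sampling for classes that can fit any data, and \citet{verma2026} quantify the manipulation that remains possible under a finite budget. \citet{ajarra2026b} bound the query complexity of learning cross-group comparisons. These results concern estimation or prediction, and do not give the cost of selecting property-preserving updates. For that problem, the bounds we know of are those of \citet{ajarra2026a}.

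A second line of work is mathematically closer. In the class-ratio learning model of \citet{fish2020}, a learner must output a hypothesis whose positive rate matches that of a target. This is essentially weak auditing with one group. They show that some classes of infinite VC dimension are learnable in this sense. Building on \citet{bendavid2019}, they also show that learnability can be independent of ZFC. One step of their proof separates heavy points from light points, and matches a proportion by a union of $O(1/\epsilon)$ intervals using $\widetilde O(\epsilon^{-3})$ samples. Our Lemma~\ref{lem:intervals} adapts that step, and our agnostic upper bounds for rich classes rest on it. We supply the converse, which to our knowledge is new in their model as well: \emph{no} class of infinite VC dimension beats $\epsilon^{-3}$.

Our hard instances use paired perturbations, which are standard in agnostic learning and in distribution testing \citep{anthony1999,paninski2008}. The realizable instance uses the marginal of \citet{ehrenfeucht1989}. Removing the logarithm from \eqref{eq:old} is a direct application of sharp uniform convergence \citep{talagrand1994}.

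\subsection{Contributions}

1. \textbf{A lower bound for every class.} We introduce the \emph{gap dimension} and use it to answer Q1 up to universal constants whenever $\epsilon\le1/\VC(\cF)$ (Theorem~\ref{thm:main}). The idea is that on about $1/\epsilon$ nearly uniform points, the attainable parities form separated clusters. If the target sits at the edge of a cluster, matching it requires knowing which points are heavier.

2. \textbf{Optimality of both bounds.} Linear classifiers in dimension $p$ cost $\Theta(p/\epsilon^2)$, whereas wide networks, which contain them, cost $\Theta(\epsilon^{-3})$ for every $p$ (Theorem~\ref{thm:examples}).

3. \textbf{The possible rates.} We answer Q2: the exponents of $1/\epsilon$ that occur are exactly $\{2\}\cup[3,\infty]$ (Corollary~\ref{cor:gap} and Theorem~\ref{thm:spectrum}).

4. \textbf{Realizable and strong auditing.} Realizable weak auditing needs $\Omega(\min\{\sqrt{d_a},1/\epsilon\}/\epsilon)$ samples, and this is attained (Theorem~\ref{thm:realizable}). Strong auditing, for which \citet{ajarra2026a} give an upper bound only for finite classes, costs $\Theta((d_a+\log(1/\delta))/\epsilon^2)$ (Theorem~\ref{thm:strong}).

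\section{Preliminaries}

The input space $\cX$ is a standard Borel space, partitioned into two nonempty Borel sets $\cX_0$ and $\cX_1$, the protected groups. An \emph{instance} is a pair $\cD=(\cD_0,\cD_1)$, where $\cD_a$ is a distribution on $\cX_a\times\{0,1\}$. The label is the answer of the black box, which may be randomized, as in \citet{ajarra2026a}. Let $P_a$ be the marginal of $\cD_a$ on $\cX_a$, and let $q_a$ be the probability of the label $1$. We write $P_af=P_a(f=1)$.

\begin{definition}[Statistical parity]
The statistical parity of a classifier $f$ is $\mu(f)=|P_0f-P_1f|$. The statistical parity of the black box is $\mu^*=|q_0-q_1|$.
\end{definition}

\paragraph{Strategic Classes.} A strategic class $\cF$ is a set of Borel classifiers $\cX\to\{0,1\}$. We write $d_a=d_a(\cF)$ for the VC dimension of its restriction to $\cX_a$, so that
\[
\max\{d_0,d_1\}\le\VC(\cF)\le d_0+d_1 .
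\]
The SP dimension in \eqref{eq:old} is defined as the largest binary logarithm of the number of traces of $\cF$ on a finite set. Hence $\VC(\cF)\le\SP(\cF)$.\footnote{An example in \citet{ajarra2026a} instead uses the count $2^{|S|}+|S|-2^{|S_0|}-2^{|S_1|}$ for a largest shattered set $S=S_0\cup S_1$ that meets both groups. This count is at least $2^{|S|-1}$, so that reading gives $\VC(\cF)\le\SP(\cF)+1$, and our comparisons are unaffected.}

\paragraph{Conventions.} Throughout, $|\cF|\ge3$, $0<\epsilon\le1/12$ and $0<\delta\le1/8$. The letters $c,C$ denote positive universal constants, and $\log$ is the natural logarithm. Whenever uniform convergence is invoked for a class, we make the usual measurability assumptions on it. We abbreviate
\[
\Phi(t)\triangleq\frac{t+\log(1/\delta)}{\epsilon^2}.
\]

\section{Auditing with Prospects and Parity Covers}

An auditor is a possibly randomized algorithm that knows $\cF$ and receives $m_a$ independent draws from $\cD_a$, for $a=0,1$. Put
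\[
L(f)\triangleq|\mu(f)-\mu^*|,\qquad \opt\triangleq\inf_{f\in\cF}L(f),\qquad \cE(f)\triangleq L(f)-\opt .
\]
We call $\cE(f)$ the \emph{audit risk}.\footnote{The formula displayed in \citet{ajarra2026a} is $|\mu(f)-\opt|$, which would give risk $\mu^*$ to an exact copy of the black box. We use the excess form. It agrees with their verbal description and with the quantity studied in their lower-bound proof.}

\begin{definition}[Weak auditor]
An $(\epsilon,\delta)$-weak auditor outputs $f\in\cF$ such that, on every instance, $\cE(f)\le\epsilon$ with probability at least $1-\delta$. The least total $m_0+m_1$ of such an auditor is denoted $m(\cF,\epsilon,\delta)$. A \emph{realizable} weak auditor needs this guarantee only when the labels are $y=h(x)$ for some $h\in\cF$.
\end{definition}

\begin{definition}[Strong auditor]
An $(\epsilon,\delta)$-strong auditor outputs $\cA\subseteq\cF$ such that, on every instance, the following hold with probability at least $1-\delta$:\\
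(i) \textbf{Correctness:} every $f\in\cA$ has $\cE(f)\le\epsilon$.\\
(ii) \textbf{Completeness:} every $f\in\cF$ with $\cE(f)\le\epsilon/2$ belongs to $\cA$.
\end{definition}

\citet{ajarra2026a} use the same threshold in (i) and (ii). Some slack is necessary, since otherwise no finite sample size suffices (Appendix~\ref{app:tools}).

We say that a task has \emph{per-group complexity} $\Theta(\phi_a)$ if every auditor for it has $m_a\ge c\phi_a$ for both groups, and, when $\phi_0$ and $\phi_1$ are finite, some auditor has $m_a\le C\phi_a$ for both groups.

Our agnostic weak auditors run the Empirical Property Optimization (EPO) oracle of \citet{ajarra2026a}, possibly on a subclass. Hats denote empirical quantities.

\begin{algorithm}[H]
\caption{EPO on a subclass}\label{alg}
\begin{algorithmic}[1]
\Require Labeled samples from both groups, a subclass $\cG\subseteq\cF$
\State Compute $\hat\mu^*=|\hat q_0-\hat q_1|$, and set $\hat L(g)=\big|\,|\hat P_0g-\hat P_1g|-\hat\mu^*\big|$
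\State \Return a minimizer $\hat g$ of $\hat L$ over $\cG$, and the estimate $\hat\mu^*$
\end{algorithmic}
\end{algorithm}

\begin{definition}[Parity cover]
A subclass $\cG\subseteq\cF$ is an $\eta$-parity cover at an instance $\cD$ if for every $f\in\cF$ there is $g\in\cG$ with $|\mu(g)-\mu(f)|\le\eta$.
\end{definition}

\section{The Complexity of Auditing Statistical Parity}

\subsection{Weakly Auditable Classes}

We start with one tool for upper bounds and one for lower bounds.

\begin{lemma}[Cover Lemma]\label{lem:cover}
Fix an instance $\cD$ and a subclass $\cG\subseteq\cF$, and suppose that $m_a\ge C\,\Phi(d_a(\cG))$ for $a=0,1$. With probability at least $1-\delta$,
\[
|\hat\mu^*-\mu^*|\le\epsilon/16\qquad\text{and}\qquad\sup_{g\in\cG}|\hat L(g)-L(g)|\le\epsilon/8 .
\]
If $\cG$ is an $(\epsilon/2)$-parity cover at $\cD$, then on this event Algorithm~\ref{alg} returns $\hat g$ with $\cE(\hat g)\le\epsilon$.
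\end{lemma}

The proof is in Appendix~\ref{app:cover}. For lower bounds, fix a group $a$ and an \emph{anchor} $z\in\cX_{1-a}$, and let
\[
T_f\triangleq\{x\in\cX_a: f(x)\ne f(z)\}.
\]
If $P_{1-a}$ is concentrated at $z$, then $\mu(f)=P_a(T_f)$. Given $2k$ distinct points of $\cX_a$, arranged in pairs $(x_{i,+},x_{i,-})$ for $i\in[k]$, define the vector $u(T)\in\{-1,0,1\}^k$ by
\[
u_i(T)\triangleq\one[x_{i,+}\in T]-\one[x_{i,-}\in T].
\]

\begin{definition}[Gap dimension]\label{def:gap}
For $\Delta>0$, the gap dimension $\gap_a(\cF,\Delta)$ is the supremum of the integers $k\ge1$ for which there are an anchor $z$, $k$ pairs as above, a distribution $Q$ on $\cX_a$ giving mass at least $1/(4k)$ to each of the $2k$ points, and a level $\tau$, such that:\\
(i) for every $\sigma\in\{\pm1\}^k$, some $f\in\cF$ has $Q(T_f)=\tau$ and $u(T_f)=\sigma$;\\
(ii) no $f\in\cF$ has $\tau<Q(T_f)<\tau+\Delta$.\\
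It is $0$ if there is no such $k$.
\end{definition}

Condition (i) is a form of shattering. Condition (ii) prevents the auditor from making up for wrong choices by switching to a slightly larger set. The gap dimension is nonincreasing in $\Delta$.

\begin{lemma}[Gap Lemma]\label{lem:gap}
Every $(\epsilon,\delta)$-weak auditor has $m_a\ge c\,\Phi(\gap_a(\cF,6\epsilon))$, whatever the value of $m_{1-a}$. Moreover, every class satisfies
\[
\gap_a(\cF,\Delta)\ge\min\big\{\lfloor d_a/4\rfloor,\ \lfloor 1/(2\Delta)\rfloor\big\}.
\]
\end{lemma}

The two lemmas give our main result.

\begin{theorem}[Quantitative characterization]\label{thm:main}
For every strategic class $\cF$, every $(\epsilon,\delta)$-weak auditor satisfies
\[
m_a\ \ge\ c\,\frac{\min\{d_a,1/\epsilon\}+\log(1/\delta)}{\epsilon^2}\qquad(a=0,1).
\]
Conversely, Algorithm~\ref{alg} with $\cG=\cF$ is an $(\epsilon,\delta)$-weak auditor as soon as
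\[
m_a\ \ge\ C\,\frac{d_a+\log(1/\delta)}{\epsilon^2}\qquad(a=0,1).
\]
In particular, if $\epsilon\le1/\VC(\cF)$, weak auditing has per-group complexity $\Theta(\Phi(d_a))$.
\end{theorem}

Lemma~\ref{lem:gap} and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:main}. To compare with \eqref{eq:old}, take $m_0=\alpha m$ and $m_1=(1-\alpha)m$. A total of order
\[
\frac1{\epsilon^2}\Big(\frac{d_0+\log(1/\delta)}{\alpha}+\frac{d_1+\log(1/\delta)}{1-\alpha}\Big)
\]
always suffices, and it is necessary when $\epsilon\le1/\VC(\cF)$. There is no factor $\log(1/\epsilon)$, and each group pays only for its own dimension.

\begin{corollary}[Qualitative characterization]\label{cor:gap}
Fix $\delta$. If $\VC(\cF)<\infty$, then $m(\cF,\epsilon,\delta)=\Theta(\epsilon^{-2})$ as $\epsilon\to0$. If $\VC(\cF)=\infty$, then $m(\cF,\epsilon,\delta)\ge c\,\epsilon^{-3}$. Thus a class is weakly auditable with $o(\epsilon^{-3})$ samples if and only if its VC dimension is finite.
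\end{corollary}

\paragraph{Classes Attaining the Two Bounds.} On $\cX=[0,1]^p\times\{0,1\}$, with $p\ge1$ and with the protected attribute as last coordinate, consider the ReLU networks with one hidden layer of width $W$:
\[
\cN_W\triangleq\Big\{x\mapsto\one\Big[\sum_{j=1}^W\gamma_j\,\big(\ip{w_j}{x}+\beta_j\big)_+>0\Big]\ :\ w_j\in\R^{p+1},\ \gamma_j,\beta_j\in\R\Big\}.
\]
The class $\cN_1$ consists of the linear classifiers. A class on a space $\mathcal Z\times\{0,1\}$ is \emph{attribute-blind} if all its members satisfy $f(\zeta,0)=f(\zeta,1)$ for all $\zeta$.

\begin{theorem}[Both bounds are attained]\label{thm:examples}
Weak auditing has the following per-group complexities.
\begin{center}\normalfont
\begin{tabular}{lll}
\toprule
 & Strategic class & Per-group complexity\\
\midrule
(a) & All Borel classifiers on $\cX$ & $\Theta\big(\Phi(\min\{|\cX_a|,1/\epsilon\})\big)$\\
(b) & Any class containing $\cN_W$, with $W\ge51/\epsilon$ & $\Theta\big(\Phi(1/\epsilon)\big)$\\
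(c) & Linear classifiers $\cN_1$ & $\Theta\big(\Phi(p)\big)$\\
(d) & Any attribute-blind class $\cF$ & $\Theta\big(\Phi(\VC(\cF))\big)$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

The proof is in Appendix~\ref{app:examples}. Cases (a) and (b) meet the lower bound of Theorem~\ref{thm:main}, and cases (c) and (d) meet the upper bound. So $d_0$ and $d_1$ alone cannot determine the complexity when they are much larger than $1/\epsilon$. For $p\gg1/\epsilon$, widening a network makes weak auditing cheaper, provided that the network sees the protected attribute.

Case (a) with $|\cX_a|\gg1/\epsilon$ contradicts the lower bound in \eqref{eq:old}. With $\cX$ infinite, it also contradicts the assertion that weak auditability requires finite SP or VC dimension \citep[Corollary~5 and Proposition~9]{ajarra2026a}, as the results of \citet{fish2020} already suggest.

\paragraph{Infinite VC Classes.} Corollary~\ref{cor:gap} excludes the rates between $\epsilon^{-2}$ and $\epsilon^{-3}$. There is no further gap.

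\begin{theorem}[Spectrum of rates]\label{thm:spectrum}
For every nondecreasing $b:[1,\infty)\to[1,\infty)$, there is a class $\cF$ on a countable space such that, for all $\epsilon$ and $\delta$,
\[
c\,\Phi\Big(\frac{b(1/(12\epsilon))}{\epsilon}\Big)\ \le\ m(\cF,\epsilon,\delta)\ \le\ C\,\Phi\Big(\frac{b(8/\epsilon)}{\epsilon}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:spectrum}. For $\kappa\ge3$, the choice $b(t)=t^{\kappa-3}$ gives the rate $\Theta(\epsilon^{-\kappa})$, and $b(t)=e^t$ gives a superpolynomial rate. Hence the values taken by $\lim_{\epsilon\to0}\log m(\cF,\epsilon,\delta)/\log(1/\epsilon)$ are exactly $\{2\}\cup[3,\infty]$.

The cubic barrier also applies to class-ratio learning \citep{fish2020}. There, a learner sees $m$ unlabeled draws from $P$ and the fraction of them labeled $1$ by a target $h$ in the class. It must output $f$ in the class with $|Pf-Ph|\le\epsilon$.

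\begin{corollary}[Class-ratio learning]\label{cor:ratio}
For $\epsilon$ below a universal constant, class-ratio learning of any class of infinite VC dimension with success probability $3/4$ needs at least $c\,\epsilon^{-3}$ samples.
\end{corollary}

The proof is in Appendix~\ref{app:main}.

\paragraph{Realizable Auditing.} The lower bound of Theorem~\ref{thm:main} uses a randomized black box. If the labels come from a member of $\cF$, auditing can be cheaper, and the class-independent lower bound takes a different form.

\begin{theorem}[Realizable weak auditability]\label{thm:realizable}
Let $\delta=1/8$ and $\epsilon\le1/128$. For every class with $d_a\ge130$, every realizable weak auditor has
\[
m_a\ \ge\ c\,\frac{\min\{\sqrt{d_a},\,1/\epsilon\}}{\epsilon}.
\]
For the class of all Borel classifiers, where $d_a=|\cX_a|$, there is a realizable weak auditor with $m_a\le C\min\{\sqrt{d_a},1/\epsilon\}/\epsilon$ for $a=0,1$.
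\end{theorem}

The proof is in Appendix~\ref{app:realizable}. Learning the black box on group $a$ takes $\Omega(d_a/\epsilon)$ samples \citep{ehrenfeucht1989}. Auditing can therefore save a square root in the dimension, and for $\epsilon\le1/\sqrt{d_a}$ it cannot save more.

\subsection{Strongly Auditable Classes}

A strong auditor must give a verdict on every update, so it gains nothing from having many good updates to choose from. The truncation at $1/\epsilon$ disappears.

\begin{theorem}[Characterization of strong auditability]\label{thm:strong}
For every strategic class, strong auditing has per-group complexity
\[
\Theta\Big(\frac{d_a+\log(1/\delta)}{\epsilon^2}\Big).
\]
In particular, $\cF$ is strongly auditable if and only if $\VC(\cF)<\infty$. When $d_a\ge128$, the bound $m_a\ge c\,d_a/\epsilon^2$ holds even if the black box is a known member of $\cF$ and completeness is required only for models of audit risk zero.
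\end{theorem}

The proof is in Appendix~\ref{app:strong}. Since $d_a\le\log_2|\cF|$, this includes the bound $O(\epsilon^{-2}\log(|\cF|/\delta))$ stated for finite classes by \citet[Theorem~7]{ajarra2026a}. The last assertion shows that the cost comes from the unknown population and persists when the model itself is disclosed.

\section{Discussion and Future Work}

The group-wise VC dimensions determine the cost of strong auditing, and the cost of agnostic weak auditing once $\epsilon\le1/\VC(\cF)$. At coarser accuracy they determine a range for weak auditing, and both ends of that range are attained.

Three questions remain. (i) We have not determined the weak complexity of an arbitrary class when $\epsilon\gg1/\VC(\cF)$. The Cover and Gap Lemmas bound it from both sides, but we do not claim that they always meet. The independence result of \citet{fish2020} suggests that a complete answer needs restrictions on the domain or on the auditor. (ii) The update returned for a wide network preserves parity but may predict poorly, so it is natural to ask what an added accuracy requirement costs. (iii) With more than two groups, one pair of groups can mask the others in the maximum disparity, and the right class-by-class lower bound is not clear.

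\newpage
\appendix

\section{Proof of the Cover Lemma}\label{app:cover}

By Claim~\ref{cl:uc} and Hoeffding's inequality, if $C$ is large enough, each of the four events
\[
\sup_{g\in\cG}|\hat P_ag-P_ag|\le\epsilon/32,\qquad|\hat q_a-q_a|\le\epsilon/32\qquad(a=0,1)
\]
fails with probability at most $\delta/4$. On their intersection, the triangle inequality gives both displayed bounds of the lemma. Hence $L(\hat g)\le\inf_{\cG}L+\epsilon/4$. If $\cG$ is an $(\epsilon/2)$-parity cover, then $\inf_\cG L\le\opt+\epsilon/2$, so $\cE(\hat g)\le3\epsilon/4$. \qed

\section{Proofs for Weakly Auditable Classes}

\subsection{Three Tools for Lower Bounds}\label{app:tools}

\begin{lemma}[Confidence term]\label{lem:conf}
Every $(\epsilon,\delta)$-weak or $(\epsilon,\delta)$-strong auditor has $m_a\ge\log(1/\delta)/(48\epsilon^2)$.
\end{lemma}

\begin{proof}
Since $|\cF|\ge3$, there are $f,g\in\cF$ such that $f\oplus g$ is not constant. Both groups are nonempty, so $f\oplus g$ takes different values at some $x_0\in\cX_0$ and $x_1\in\cX_1$. Let $P_0$ and $P_1$ be concentrated at these points. Every classifier then has parity $0$ or $1$, and after renaming, $\mu(f)=1$ and $\mu(g)=0$.

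Take $q_{1-a}=0$ and $q_a=\frac12\pm\epsilon$. With the sign $+$, models of parity $1$ have audit risk $0$ and models of parity $0$ have audit risk $2\epsilon$. With the sign $-$, the roles are exchanged. So a weak auditor reveals the sign through the parity of its output, and a strong auditor reveals it through whether $f\in\cA$. In both cases the error probability is at most $\delta$.

The Kullback--Leibler divergence between the two laws of the data is
$m_a\cdot2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le16m_a\epsilon^2$.
Claim~\ref{cl:bh} gives $2\delta\ge\frac12e^{-16m_a\epsilon^2}$. Finally, $\log\frac1{4\delta}\ge\frac13\log\frac1\delta$ because $\delta\le1/8$.
\end{proof}

The same instances show why strong auditing needs slack. For $q_a=\frac{1-\epsilon}2\pm\eta$ we have $\cE(f)=\epsilon\mp2\eta$, and no fixed sample size distinguishes these two cases as $\eta\to0$.

\begin{lemma}[Anchored shattering]\label{lem:anchor}
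Let $n\ge1$, $d_a\ge2n$ and $z\in\cX_{1-a}$. There are a set $B\subseteq\cX_a$ of size $n$ and a value $v\in\{0,1\}$ such that every subset of $B$ equals $T_f\cap B$ for some $f\in\cF$ with $f(z)=v$.
\end{lemma}

\begin{proof}
Take a shattered set of $2n$ points of $\cX_a$. For some $v$, the subclass $\{f:f(z)=v\}$ has at least $2^{2n-1}>\sum_{i<n}\binom{2n}{i}$ traces on it. By Claim~\ref{cl:sauer}, this subclass shatters a set $B$ of size $n$. For its members, $T_f\cap B=\{x\in B:f(x)\ne v\}$, and the lemma follows.
\end{proof}

Now let $Q$ give mass at least $1/(4k)$ to each point of $k$ pairs, and let $0<\theta\le1/4$. For $\sigma\in\{\pm1\}^k$, let $P_\sigma$ be the distribution obtained from $Q$ by adding $\sigma_i\theta/k$ to the mass of $x_{i,+}$ and subtracting it from the mass of $x_{i,-}$, for every $i$. Then
\begin{equation}\label{eq:perturb}
P_\sigma(T)=Q(T)+\frac\theta k\ip{u(T)}{\sigma}.
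\end{equation}

\begin{lemma}[Change of measure]\label{lem:change}
Consider a randomized procedure that receives $m$ points, and for each $\sigma$ declare some of its outputs \emph{$\sigma$-valid}. Assume that:
\begin{itemize}
\item for every $\sigma$, on $m$ independent draws from $P_\sigma$, the output is $\sigma$-valid with probability at least $3/4$;
\item every output is $\sigma$-valid for at most a fraction $\rho$ of the vectors $\sigma$.
\end{itemize}
Then $8\theta^2m\ge\log\frac{9}{16\rho}$. In particular, if $\rho=2e^{-k/8}$ and $k\ge32$, then $m\ge k/(128\theta^2)$.
\end{lemma}

\begin{proof}
We have
\[
\E_Q\Big[\Big(\frac{dP_\sigma}{dQ}\Big)^2\Big]=1+\sum_{i\in[k]}\sum_{s\in\{+,-\}}\frac{(\theta/k)^2}{Q(\{x_{i,s}\})}\le1+8\theta^2 .
\]
Let $r_\sigma$ be the probability that the output is $\sigma$-valid when the points are drawn from $Q$. By Cauchy--Schwarz, $(3/4)^2\le r_\sigma(1+8\theta^2)^m\le r_\sigma e^{8\theta^2m}$. Under $Q$ the law of the output does not depend on $\sigma$, so the average of $r_\sigma$ over $\sigma$ is at most $\rho$. This proves the first assertion. For the second, $k/8-\log(32/9)\ge k/16$ when $k\ge32$.
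\end{proof}

Whenever we apply Lemma~\ref{lem:change} to an auditor, $P_a=P_\sigma$, and neither $\cD_{1-a}$ nor the conditional law of the label given $x$ depends on $\sigma$. The labels and the whole sample from group $1-a$ can then be regarded as internal randomness of the procedure. This is why the bounds hold for any $m_{1-a}$.

\subsection{A Lower Bound for Every Class (Lemma~\ref{lem:gap} and Theorem~\ref{thm:main})}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
\textbf{Step 1: A gap forces many samples.} Let $k\ge32$ be as in Definition~\ref{def:gap} with $\Delta=6\epsilon$, witnessed by $z$, $Q$, $\tau$ and $k$ pairs. Set $\theta=2\epsilon$. Let $P_a=P_\sigma$, and let $P_{1-a}$ be concentrated at $z$. By \eqref{eq:perturb},
\[
\mu(f)=Q(T_f)+\frac{2\epsilon}k\ip{u(T_f)}{\sigma}.
\]
By condition (i), some $f\in\cF$ has $\mu(f)=\tau+2\epsilon$. In particular, this number lies in $[0,1]$. Let the labels be $0$ in group $1-a$, and Bernoulli$(\tau+2\epsilon)$ in group $a$, independently of $x$. Then $\mu^*=\tau+2\epsilon$ and $\opt=0$ for every $\sigma$.

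Call $f$ $\sigma$-valid if $|\mu(f)-\mu^*|\le\epsilon$ on this instance. If $Q(T_f)\ge\tau+6\epsilon$, then $\mu(f)\ge\mu^*+2\epsilon$, so $f$ is valid for no $\sigma$. Otherwise condition (ii) gives $Q(T_f)\le\tau$, and validity forces
\[
\tau+\epsilon\le\mu(f)\le\tau+\frac{2\epsilon}k\ip{u(T_f)}{\sigma},
\qquad\text{so that}\qquad\ip{u(T_f)}{\sigma}\ge\frac k2 .
\]
By Claim~\ref{cl:hoeff}, this holds for at most a fraction $2e^{-k/8}$ of the vectors $\sigma$. Lemma~\ref{lem:change} gives $m_a\ge k/(512\epsilon^2)$.

Together with Lemma~\ref{lem:conf}, this proves the first assertion when $\gap_a(\cF,6\epsilon)\ge32$. When the gap dimension is smaller, Lemma~\ref{lem:conf} alone suffices, since $\log(1/\delta)>2$.

\textbf{Step 2: Every class has a gap.} Let $k=\min\{\lfloor d_a/4\rfloor,\lfloor1/(2\Delta)\rfloor\}$. We may assume $k\ge1$. Fix any anchor, and take the set $B$ of size $2k$ given by Lemma~\ref{lem:anchor}. Arrange $B$ in pairs, let $Q$ be uniform on $B$, and put $\tau=1/2$. Every set $\{x_{i,\sigma_i}:i\in[k]\}$ is of the form $T_f\cap B$, which gives (i). Both $\tau$ and all values $Q(T_f)$ are multiples of $1/(2k)$, and $1/(2k)\ge\Delta$. This gives (ii).
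\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:gap}]
By Lemma~\ref{lem:gap},
\[
m_a\ge c\,\Phi\big(\min\{\lfloor d_a/4\rfloor,\lfloor1/(12\epsilon)\rfloor\}\big).
\]
The argument of $\Phi$ is at least $\frac1{12}\min\{d_a,1/\epsilon\}-1$, and $\log(1/\delta)>2$. This gives the lower bound. The upper bound is Lemma~\ref{lem:cover} with $\cG=\cF$. If $\epsilon\le1/\VC(\cF)$, then $d_a\le1/\epsilon$ and the two bounds match. The corollary follows because $\VC(\cF)=\infty$ forces $d_0=\infty$ or $d_1=\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
Let $k=\lfloor1/(12\epsilon)\rfloor$, let $Q$ be uniform on $2k$ shattered points, and set $\theta=2\epsilon$. Under $P_\sigma$, take a target whose positive points among these are exactly the $x_{i,\sigma_i}$. Its positive rate is $\frac12+2\epsilon$. As in Steps 1 and 2 above, a fixed hypothesis matches this rate within $\epsilon$ for at most a fraction $2e^{-k/8}$ of the vectors $\sigma$.

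Given the unlabeled sample, run the learner with each of the $m+1$ possible label fractions, and output the list of results. Call the list $\sigma$-valid if one of its entries matches the rate within $\epsilon$. One of the runs uses the true fraction, so Lemma~\ref{lem:change} applies with $\rho=2(m+1)e^{-k/8}$. It gives
\[
32\epsilon^2m\ge k/8-\log(4(m+1)).
\]
Either $m>\epsilon^{-3}$, or, for $\epsilon$ small enough, the right side is at least $k/16$. In both cases $m\ge c\,\epsilon^{-3}$.
\end{proof}

\subsection{Both Bounds Are Attained (Theorem~\ref{thm:examples})}\label{app:examples}

The next lemma is the heavy and light point argument of \citet{fish2020}, adapted to general measures and to projections that need not be injective. Intervals may be unbounded or reduced to a point.

\begin{lemma}[Matching a mass with intervals]\label{lem:intervals}
Let $P$ be a Borel measure on $\cX_a$ of total mass at most $1$. Let $\pi:\cX_a\to\R$ be a Borel map such that
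\begin{equation}\label{eq:nocollision}
(P\otimes P)\{(x,x'):x\ne x',\ \pi(x)=\pi(x')\}=0 .
\end{equation}
For every Borel classifier $f$ and every $\eta>0$, there is a union $I$ of at most $\lfloor1/\eta\rfloor+1$ intervals with $|P(\pi\in I)-Pf|\le\eta$.
\end{lemma}

\begin{proof}
Let $H=\{t:P(\pi=t)>\eta\}$, so that $|H|\le\lfloor1/\eta\rfloor$. Fix $t\in H$. By \eqref{eq:nocollision}, two independent draws from $P$ conditioned on $\{\pi=t\}$ coincide almost surely. Hence this conditional law is concentrated at one point $x_t$. Put $H_f=\{t\in H:f(x_t)=1\}$ and
\[
v=Pf-P(\pi\in H_f)=P(f=1,\ \pi\notin H).
\]
On $[-\infty,\infty]$, the function $\varphi(t)=P(\pi\le t,\ \pi\notin H)$ is nondecreasing and right-continuous. It goes from $0$ to $P(\pi\notin H)\ge v$, and its jumps are at most $\eta$. So some $t$ satisfies $v\le\varphi(t)\le v+\eta$. The set $I=H_f\cup\big(\{s\in\R:s\le t\}\setminus H\big)$ has the required mass. It differs from an interval in at most $|H|$ points, and adding or removing one point increases the number of intervals by at most one.
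\end{proof}

Recall that unions of at most $r$ intervals have VC dimension at most $2r$.

\paragraph{(a) All Borel classifiers.} Here $d_a=|\cX_a|$, so the lower bound is Theorem~\ref{thm:main}. For the upper bound, fix a Borel injection $\pi:\cX\to\R$, and let $r=\lfloor4/\epsilon\rfloor+1$. Let $\cG$ consist of the classifiers that equal $\one[\pi\in I_a]$ on $\cX_a$, where $I_0$ and $I_1$ are unions of at most $r$ intervals. Applying Lemma~\ref{lem:intervals} in each group with $\eta=\epsilon/4$ shows that $\cG$ is an $(\epsilon/2)$-parity cover at every instance. Since $d_a(\cG)\le\min\{|\cX_a|,2r\}$, Lemma~\ref{lem:cover} completes the proof.

\paragraph{(b) Wide networks.} Let $r=2(\lfloor8/\epsilon\rfloor+1)$. Then $16/\epsilon\le r\le17/\epsilon$, so $3r\le W$. For $s<s'$, the function
\[
t\mapsto(t-s)_+-2\Big(t-\frac{s+s'}2\Big)_++(t-s')_+
\]
is positive on $(s,s')$ and zero elsewhere. Therefore, for any affine map $\pi:\cX\to\R$, the class
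\[
\cG_\pi=\big\{\one[\pi\in I]: I\text{ is a union of at most $r$ bounded open intervals}\big\}
\]
is contained in $\cN_W$. Taking $\pi$ to be the first coordinate shows that $d_a\ge r\ge1/\epsilon$. The lower bound thus follows from Theorem~\ref{thm:main}.

For the upper bound, the auditor draws $w$ uniformly from $[0,1]^p$, independently of the sample. It sets $\pi(\zeta,a)=\ip{w}{\zeta}+(p+2)a$ and runs Algorithm~\ref{alg} on $\cG_\pi$. The images $\pi(\cX_0)$ and $\pi(\cX_1)$ lie in the disjoint intervals $U_0=(-1,p+1)$ and $U_1=(p+1,2p+3)$.

Fix an instance. For $\zeta\ne\zeta'$, the event $\ip{w}{\zeta-\zeta'}=0$ has probability zero. By Fubini's theorem, for almost every $w$, condition \eqref{eq:nocollision} holds for both $P_0$ and $P_1$. Fix such a $w$ and any $f\in\cF$. In group $a$, Lemma~\ref{lem:intervals} with $\eta=\epsilon/8$ gives a union of at most $r/2$ intervals. Every interval is a decreasing intersection of open intervals, so we can enlarge these to open intervals while adding total mass at most $\epsilon/8$. Intersect the result with $U_a$, and call it $I_a$.

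The classifier $g=\one[\pi\in I_0\cup I_1]$ belongs to $\cG_\pi$, and $|P_ag-P_af|\le\epsilon/4$ for $a=0,1$. Thus $\cG_\pi$ is almost surely an $(\epsilon/2)$-parity cover at the instance. Since $d_a(\cG_\pi)\le2r$, we conclude by applying Lemma~\ref{lem:cover} conditionally on $w$.

\paragraph{(c) Linear classifiers.} Here $d_a=p+1$, so the upper bound is Theorem~\ref{thm:main}. For the lower bound, identify $\cX_a$ with the cube, and let $o$ be its center. Let $z$ be the center of the other group. Put $x_{i,\pm}=o\pm e_i/2$ for $i\in[p]$. Let $Q$ give mass $1/2$ to $o$ and mass $1/(4p)$ to each $x_{i,\pm}$.

Both $T_f$ and its complement in the cube are convex. If $o\notin T_f$, then $T_f$ contains at most one point of each pair, so $Q(T_f)\le1/4$. If $o\in T_f$, then it contains at least one point of each pair, so $Q(T_f)\ge3/4$. The classifier $f=\one[\ip{\sigma}{\zeta-o}>0]$ has $f(z)=0$, $Q(T_f)=1/4$ and $u(T_f)=\sigma$. Hence $\gap_a(\cN_1,1/2)\ge p$. Since $6\epsilon\le1/2$, Lemma~\ref{lem:gap} applies.

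\paragraph{(d) Attribute-blind classes.} Here $d_0=d_1=\VC(\cF)$, so the upper bound is Theorem~\ref{thm:main}. For the lower bound, let $k$ be an integer with $32\le k\le\VC(\cF)/2$. Take $2k$ shattered points of $\cX_a$, and let $Q$ be uniform on them. Let $P_a=P_\sigma$ with $\theta=2\epsilon$, and let $P_{1-a}$ be the copy of $Q$ in the other group. By \eqref{eq:perturb},
\[
\mu(f)=\frac{2\epsilon}k\,\big|\ip{u(\{f=1\})}{\sigma}\big| .
\]
Use Bernoulli$(2\epsilon)$ labels in group $a$ and the label $0$ in the other group. Then $\mu^*=2\epsilon$ and $\opt=0$. So $\cE(f)\le\epsilon$ forces $|\ip{u(\{f=1\})}{\sigma}|\ge k/2$. Claim~\ref{cl:hoeff} and Lemma~\ref{lem:change} give $m_a\ge k/(512\epsilon^2)$. Lemma~\ref{lem:conf} supplies the confidence term and covers the case $\VC(\cF)<64$. \qed

\subsection{There Is No Gap Above the Cubic Rate (Theorem~\ref{thm:spectrum})}\label{app:spectrum}

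Let $\cX_1=\{z\}$ and $\cX_0=\mathbb N$, and put $b_j=\lceil b(2^j)\rceil$. Cut $\mathbb N$ into consecutive \emph{blocks} $B_1,B_2,\dots$, where $B_j$ consists of $2^j$ consecutive \emph{cells} of $b_j$ points each. Define
\[
\cF=\big\{f:\ f(z)=0,\text{ and $b_j$ divides $|T_f\cap B_j|$ for every $j$}\big\}.
\]
On every instance, $\mu(f)=P_0(T_f)$.

\paragraph{Step 1: Lower bound.} Let $j$ be the largest integer with $2^{-j}\ge6\epsilon$. Then $j\ge1$ and $2^j>1/(12\epsilon)$. Arrange $B_j$ in $k=2^{j-1}b_j$ pairs, let $Q$ be uniform on $B_j$, and put $\tau=1/2$.

A set made of one point from each pair has size $k$, which is divisible by $b_j$. This gives condition (i) of Definition~\ref{def:gap}. Both $\tau$ and all values $Q(T_f)$ are multiples of $2^{-j}\ge6\epsilon$. This gives condition (ii). Hence
\[
\gap_0(\cF,6\epsilon)\ge2^{j-1}b_j\ge\frac{b(1/(12\epsilon))}{24\epsilon},
\]
and Lemma~\ref{lem:gap} gives the lower bound.

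\paragraph{Step 2: A small subclass.} Let $J$ be the least integer with $2^{-J}\le\epsilon/4$, so that $2^J<8/\epsilon$. Put $K=B_1\cup\dots\cup B_J$ and $R=\mathbb N\setminus K$. Since $b$ is nondecreasing,
\[
|K|\le2^{J+1}b_J\le32\,b(8/\epsilon)/\epsilon .
\]
Let $s=\lfloor4/\epsilon\rfloor+1$. Let $\cG$ consist of those $g\in\cF$ for which $T_g\cap R$ is a union of at most $5s$ intervals of integers. Then $d_1(\cG)=0$ and $d_0(\cG)\le|K|+10s\le C\,b(8/\epsilon)/\epsilon$. By Lemma~\ref{lem:cover}, it remains to show that $\cG$ is an $(\epsilon/2)$-parity cover at every instance.

\paragraph{Step 3: Restoring divisibility.} Fix $P_0$ and $f\in\cF$. Apply Lemma~\ref{lem:intervals} to the restriction of $P_0$ to $R$, with $\pi$ the identity. It gives a union $I\subseteq R$ of at most $s$ intervals of integers with $|P_0(I)-P_0(T_f\cap R)|\le\epsilon/4$.

A block that is contained in $I$, or disjoint from it, already satisfies its divisibility constraint. Every other block contains an endpoint of one of the intervals, so there are at most $2s$ such blocks. In each of them, say $B_j$, choose a cell $Y_j$ of least mass. Since $j>J$,
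\[
P_0(Y_j)\le2^{-j}P_0(B_j)\le\tfrac\epsilon4P_0(B_j).
\]
Remove $Y_j$ from $I$, and then add the first $\ell$ points of $Y_j$, where $\ell\in\{0,\dots,b_j-1\}$ is chosen to make the number of selected points in $B_j$ divisible by $b_j$.

Each such repair adds at most two intervals, so the resulting set $I'$ is a union of at most $5s$ intervals. Also $|P_0(I')-P_0(I)|\le\sum_jP_0(Y_j)\le\epsilon/4$. The classifier $g$ with $g(z)=0$ and $T_g=(T_f\cap K)\cup I'$ therefore belongs to $\cG$, and $|\mu(g)-\mu(f)|\le\epsilon/2$. \qed

\subsection{Realizable Auditing (Theorem~\ref{thm:realizable})}\label{app:realizable}

\paragraph{Lower bound.} Let $n=\min\{\lfloor d_a/2\rfloor-1,\lfloor1/(256\epsilon^2)\rfloor\}$ and $\lambda=16\epsilon\sqrt n$. Then $n\ge64$ and $\lambda\le1$. Fix an anchor $z$, and apply Lemma~\ref{lem:anchor} to obtain a value $v$ and a set $B$ of $n+1$ points. Call $n$ of these points \emph{light}. Let $P_a$ give mass $\lambda/n$ to each light point and mass $1-\lambda$ to the remaining point. Let $P_{1-a}$ be concentrated at $z$.

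Draw a uniformly random subset $T$ of the light points. Let the black box be some $h\in\cF$ with $h(z)=v$ and $T_h\cap B=T$. Then $\mu^*=\lambda|T|/n$ and $\opt=0$.

Suppose that $m_a\le\sqrt n/(128\epsilon)$. The expected number of light draws is $\lambda m_a\le n/8$. By Markov's inequality, with probability at least $3/4$ the number $N$ of unseen light points is at least $n/2$. Condition on such a labeled sample and on the auditor's output. Then $|T|$ is a known integer plus a Binomial$(N,1/2)$ variable, so each of its values has probability at most $N^{-1/2}\le\sqrt{2/n}$.

Success requires $|T|$ to fall in a fixed interval of length $2\epsilon n/\lambda=\sqrt n/8$. This interval contains at most $\sqrt n/8+1\le\sqrt n/4$ integers. So the success probability, averaged over $T$, is at most $\frac14+\frac{\sqrt2}4<\frac78$. Hence every realizable weak auditor has $m_a>\sqrt n/(128\epsilon)$, which is the stated bound.

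\paragraph{Upper bound.} We treat each group separately. Identify $\cX_a$ with a Borel subset of $\R$, write $P=P_a$, and let $h$ be the black box. Split the sample into two halves of size $n$, and put $\beta=\min\{1,d_a/n\}$.

Let $U$ be the set of points of $\cX_a$ that do not appear in the first half, and let $\xi=\sup_{x\in U}P(\{x\})$, with $\xi=0$ if $U$ is empty. An atom of mass $p$ is unseen with probability at most $e^{-np}$. Using $pe^{-np}\le1/n$ and $p^2e^{-np}\le1/n^2$, we get
\begin{equation}\label{eq:missing}
\E P(U)\le\beta,\qquad
\E\xi^2\le\sum_xP(\{x\})^2e^{-nP(\{x\})}\le\min\Big\{\frac1n,\frac{d_a}{n^2}\Big\}=\frac\beta n .
\end{equation}

Let $U_t=\{x\in U:x\le t\}$ for $t\in[-\infty,\infty]$, and let $V=U\cap\{h=1\}$. Let $\hat P$ be the empirical law of the second half. The labels determine $\hat P(V)$. Choose $\hat t$ to minimize $|\hat P(U_t)-\hat P(V)|$. Output the classifier $f$ that copies the observed labels outside $U$ and equals the indicator of $U_{\hat t}$ on $U$.

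The jumps of $t\mapsto P(U_t)$ are at most $\xi$, so some $t$ has $|P(U_t)-P(V)|\le\xi$. Consequently,
\[
|Pf-Ph|=|P(U_{\hat t})-P(V)|\le\xi+2Z,\qquad
Z=\sup_t|(\hat P-P)(U_t)|+|(\hat P-P)(V)| .
\]
Condition on $U$, and let $M$ be the number of draws of the second half that fall in $U$. By symmetrization, the expected supremum in $Z$ is at most $2/n$ times the expected largest absolute value of a simple random walk with $M$ steps. By Doob's $L^2$ inequality, this is at most $\frac4n\E\sqrt M\le4\sqrt{P(U)/n}$. The second term of $Z$ has expectation at most $\sqrt{P(U)/n}$, by a variance bound.

Combining these estimates with \eqref{eq:missing} and Jensen's inequality gives
\[
\E|Pf-Ph|\le11\sqrt{\beta/n}=11\min\big\{1/\sqrt n,\ \sqrt{d_a}/n\big\}.
\]
This is at most $\epsilon/16$ once $n\ge C\min\{\sqrt{d_a},1/\epsilon\}/\epsilon$. Summing over the two groups yields $\E\,\cE(f)\le\epsilon/8$, and Markov's inequality completes the proof. \qed

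\section{Proofs for Strongly Auditable Classes (Theorem~\ref{thm:strong})}\label{app:strong}

\paragraph{Upper bound.} Apply Lemma~\ref{lem:cover} with $\cG=\cF$. On its event, $\hat\cE(f)=\hat L(f)-\min_{\cF}\hat L$ satisfies $|\hat\cE(f)-\cE(f)|\le\epsilon/4$ for all $f\in\cF$. Hence $\cA=\{f\in\cF:\hat\cE(f)\le3\epsilon/4\}$ is both correct and complete.

\paragraph{Lower bound.} Lemma~\ref{lem:conf} gives the confidence term and covers the case $d_a<128$. Otherwise, let $k$ be any multiple of $4$ with $32\le k\le d_a/4$. Fix an anchor $z$, take the set $B$ of size $2k$ from Lemma~\ref{lem:anchor}, and arrange it in pairs. Let $Q$ be uniform on $B$, and set $\theta=3\epsilon\le1/4$. Let $P_a=P_\sigma$, and let $P_{1-a}$ be concentrated at $z$.

As the black box, fix $h\in\cF$ such that $T_h\cap B$ is a union of $k/2$ whole pairs. Then $u(T_h)=0$. By \eqref{eq:perturb}, $\mu^*=1/2$ and $\opt=0$ for every $\sigma$. Call $\cA$ $\sigma$-valid if, on this instance, it contains every model of audit risk $0$ and no model of audit risk greater than $\epsilon$.

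We claim that if $\cA$ is both $\sigma$-valid and $\sigma'$-valid, then $|\ip{\sigma}{\sigma'}|>k/2$. Suppose not. Then $\sigma$ and $\sigma'$ agree in at least $k/4$ coordinates and disagree in at least $k/4$ coordinates. Let $J$ consist of $k/4$ coordinates of each kind. Let $T$ consist of the points $x_{i,\sigma_i}$ for $i\in J$, together with $k/4$ whole pairs indexed outside $J$. Then
\[
Q(T)=\tfrac12,\qquad\ip{u(T)}{\sigma'}=0,\qquad\ip{u(T)}{\sigma}=\tfrac k2 .
\]
Choose $f\in\cF$ with $T_f\cap B=T$. Under $\sigma'$ its audit risk is $0$, so $f\in\cA$. Under $\sigma$ its audit risk is $\theta/2=3\epsilon/2$, so $f\notin\cA$. This contradiction proves the claim.

By the claim and Claim~\ref{cl:hoeff}, each output is valid for at most a fraction $2e^{-k/8}$ of the vectors $\sigma$. Lemma~\ref{lem:change} gives $m_a\ge k/(1152\,\epsilon^2)$. Taking $k$ as large as allowed yields $m_a\ge c\,d_a/\epsilon^2$, and shows that no finite sample suffices when $d_a=\infty$. The argument used one fixed $h\in\cF$ and completeness only at audit risk zero, which proves the last assertion of the theorem. \qed

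\section{Useful Technical Results}

\begin{claim}[Uniform convergence]\label{cl:uc}
Let $\cG$ be a suitably measurable class of VC dimension $d$, and let $\eta,\delta\in(0,1/2]$. If $\hat P$ is the empirical law of $m\ge C(d+\log(1/\delta))/\eta^2$ independent draws from $P$, then $\sup_{g\in\cG}|\hat Pg-Pg|\le\eta$ with probability at least $1-\delta$. See \citet{talagrand1994} or \citet[Chapter~4]{anthony1999}.
\end{claim}

\begin{claim}[Sauer--Shelah lemma]\label{cl:sauer}
A family of more than $\sum_{i<n}\binom Ni$ subsets of an $N$-element set shatters some set of size $n$ \citep{sauer1972}.
\end{claim}

\begin{claim}[Hoeffding's inequality]\label{cl:hoeff}
If $u\in[-1,1]^k$ and $\sigma$ is uniform on $\{\pm1\}^k$, then $|\ip{u}{\sigma}|\ge k/2$ with probability at most $2e^{-k/8}$.
\end{claim}

\begin{claim}[Bretagnolle--Huber inequality]\label{cl:bh}
For distributions $P,P'$ and any event $A$, we have $P(A^c)+P'(A)\ge\frac12e^{-\mathrm{KL}(P\|P')}$. See \citet[Chapter~2]{tsybakov2009}.
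\end{claim}

\end{document}
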